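\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{titlepage}
\begin{center}
{\LARGE\bf Coulomb Gases with Arbitrary Weights:\\[.4cm]
A Logarithmic Bound on Fluctuations,\\[.4cm]
Optimal at Low Temperature}\\[2cm]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\medskip
\noindent
We consider $N$ eigenvalues in the complex plane with joint law proportional to $\prod_{i<j}|z_i-z_j|^\beta\prod_i\omega(dz_i)$, and ask how much a smooth linear statistic can fluctuate when nothing is assumed about the weight $\omega$. For every $\beta>0$ the fluctuations are at most of order $\log N$. Beyond that size the tails are bounded by those of a Gaussian with exactly the Dyson--Mehta variance. The constants do not depend on $\omega$, which may be singular, atomic, supported on the real line, or dependent on $N$. For all $\beta$ above an absolute constant the logarithm cannot be improved. We construct planar weights, depending on $N$, whose particle--hole symmetry is spontaneously broken, and for which the statistic typically lies at a distance of order $\log N$ from its mean. At these temperatures the largest possible variance is therefore of order $(\log N)^2$, whereas at $\beta=2$ it is bounded for weights in a fixed disc.
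\end{titlepage}

\section{Introduction}

The eigenvalues of an invariant random matrix form a gas of charges with logarithmic repulsion at inverse temperature $\beta$. On the line this gas describes the levels of metallic grains and the transmission eigenvalues of mesoscopic conductors. In the plane it describes normal matrices, the one-component plasma and Laughlin's wave function. For a regular potential a smooth linear statistic has a variance of order one, however large the number $N$ of eigenvalues \cite{DM63,B93}. When the spectrum has a gap, single eigenvalues can tunnel across it, and the variance oscillates with $N$ \cite{BD99,BDE00}.

Deo \cite{D02} studied this effect in the Gaussian Penner model, whose potential is singular at the origin. That paper ends by questioning the use of the one-cut formula for mesoscopic fluctuations, and it leaves open the role of symmetry breaking in singular models. Behind both points lies one question: by how much can a potential, however singular, increase the fluctuations?

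This study answers the question for all weights in the plane, with the optimal order at low temperature. For every $\beta>0$ and every weight, a smooth linear statistic has the Gaussian tail bound given by the Dyson--Mehta formula, after a shift of order $\log N$ (Theorem \ref{upper}). For $\beta$ above an absolute constant, spontaneous symmetry breaking produces fluctuations of order $\log N$ for suitable $N$-dependent planar weights (Theorem \ref{lower}). So the familiar statement that the variance is of order one whatever the potential is false in the plane, and it fails by exactly a factor $(\log N)^2$.

Central limit theorems at general $\beta$ are known for regular potentials on the line \cite{J98,S13,BG24}, on smooth curves \cite{JW26} and in the plane \cite{LS18,BBNY19,S23}. They rest on changes of variables, which differentiate the potential. The concentration inequalities of \cite{MM14,CHM18} need less smoothness but give fluctuations of order $\sqrt{N\log N}$. Lagrange interpolation gives logarithmic estimates for Fekete points \cite{GS00} and has been adapted to random configurations \cite{A18}, but it needs a comparison of the weight at neighbouring points. Much less is known for arbitrary weights. The case $\beta=2$ is determinantal; see \cite{BDu14} and Section \ref{old}. For $\beta\le2$ the log-concavity found in \cite{ALOV24}, and applied to the Gaussian ensembles in \cite{Z26}, gives a variance $O(N)$. On the line, interval counts have generating polynomials with real zeros for every $\beta$ \cite{I26}. We know of no earlier bound smaller than a power of $N$ for arbitrary planar weights at general $\beta$.

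Two ideas are used. For the upper bound we exchange one eigenvalue between two independent samples. This is a two-sample version of the identity used in \cite{A18}, and the weight cancels from it. The exchange bounds the residues of the ratio of the two characteristic polynomials, and an energy estimate does the rest. For the lower bound we build a ferroelectric out of chains of sites. Each chain orders like the Ising and height models with $1/r^2$ interaction \cite{FS82,FZ91}, and neighbouring chains are locked together electrostatically.

Section \ref{model} fixes the notation and states the results. Section \ref{old} recalls the determinantal bound, and Section \ref{new} proves the new one. The symmetric model is constructed in Section \ref{sym} and analysed in Sections \ref{rigid} and \ref{break}. Section \ref{conc} lists what remains undecided.

\section{The Model, Notation and Conventions}\label{model}

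Let $\beta>0$ and $N\ge2$. A \emph{weight} is any $\sigma$-finite Borel measure $\omega$ on $\C$ for which
\begin{equation}\label{law}
d\PP=\frac1Z\prod_{i<j}|z_i-z_j|^\beta\prod_{i=1}^N\omega(dz_i)
\end{equation}
can be normalized, with $0<Z<\infty$. The Gaussian Penner model is the case $\omega=|x|^{Nt}e^{-N\mu x^2/2}dx$ on $\R$.

We give the Riemann sphere the metric $|dz|/(1+|z|^2)$, with area element $dA$. A \emph{test function} is a nonconstant H\"older continuous real function $f$ on the sphere whose distributional Laplacian is a finite signed measure, of total variation $\|\Delta f\|$. Every nonconstant $f\in C^2_c(\C)$ is a test function. Put
\[
S_f=\sum_{i=1}^Nf(z_i),\qquad D(f)=\int|\nabla f|^2dA,\qquad \Sigma_f=\frac{D(f)}{2\pi\beta}.
\]
The Dirichlet integral is conformally invariant, and $D(f)\le\|f\|_\infty\|\Delta f\|$.

\begin{theorem}\label{upper}
For every test function $f$ there is a constant $C_f$, depending only on $f$, with the following property. For every $\beta>0$, every $N\ge2$ and every weight, put $\ell=C_f(1+1/\beta)\log N$. Then
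\begin{equation}\label{main}
\log\E\,e^{t(S_f-\E S_f)}\le\tfrac12\Sigma_f\,t^2+\ell\,|t|\qquad(t\in\R).
\end{equation}
Consequently $\PP(|S_f-\E S_f|\ge\ell+r)\le2e^{-r^2/2\Sigma_f}$ for $r\ge0$, and $(\Var S_f)^{1/2}\le\ell+2\Sigma_f^{1/2}$.
\end{theorem}

Only the values of $f$ on the support of $\omega$ enter $S_f$, so the extension may be chosen freely. For a weight on $\R$ and $f\in C_c^\infty(\R)$, the harmonic extension to both half planes gives the Dyson--Mehta formula
\[
\Sigma_f=\frac1{2\pi^2\beta}\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2dx\,dy .
\]
For a weight on $[-1,1]$ and a smooth $f=\sum a_kT_k$, with $T_k$ the Chebyshev polynomials, the harmonic extension off the interval gives the one-cut formula $\Sigma_f=\frac1{2\beta}\sum ka_k^2$, whatever gaps the weight may have. For a weight carried by two disjoint compact sets, $f$ may be taken equal to $1$ on one and $0$ on the other. Then $S_f$ is the occupation of a well.

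The coefficient $\Sigma_f$ in \eqref{main} cannot be lowered. Take $\omega=e^{-\beta N|z|^2/2}d^2z$, a function $f\in C_c^2$ supported in the open unit disc, and $t/N$ a small constant. The tilt adds $-t\Delta f/(2\pi\beta N)$ to the equilibrium density, and the large deviation principle \cite{CGZ14} shows that the left side of \eqref{main} is $(\frac12+o(1))\Sigma_ft^2$. The next theorem shows that the other term is needed too.

\begin{theorem}\label{lower}
There is an absolute constant $\beta_0$ with the following property. Let $\beta\ge\beta_0$, and let $f$ be $C^1$ and nonconstant on an open disc. There is $c>0$ such that for every large $N$ some finitely supported weight in that disc satisfies
\[
\PP(S_f-\E S_f>c\log N)>\tfrac13,\qquad \PP(S_f-\E S_f<-c\log N)>\tfrac13 .
\]
\end{theorem}

\begin{corollary}
For $\beta\ge\beta_0$ and nonconstant $f\in C_c^2(\C)$ there are $c,C>0$ such that, for all large $N$,
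\[
c(\log N)^2\le\sup_\omega\Var S_f\le C(\log N)^2 .
\]
The same holds if the supremum is taken only over weights $e^{-V}d^2z$ with $V$ real-analytic.
\end{corollary}

For the last sentence, convolve the weight of Theorem \ref{lower} with a Gaussian and let its width tend to zero at fixed $N$.

\section{The Old Bound for the Determinantal Model}\label{old}

For comparison, let $\beta=2$ and let $\omega$ be supported in the unit disc. Let $\Pi$ be the orthogonal projection of $L^2(\omega)$ onto the polynomials of degree less than $N$. If $f$ is $1$-Lipschitz, then
\[
\Var S_f=\tfrac12\iint|f(z)-f(w)|^2|\Pi(z,w)|^2d\omega\,d\omega
\le\tfrac12\|[\Pi,z]\|_{HS}^2=\|(1-\Pi)z\Pi\|_{HS}^2\le1,
\]
because $(1-\Pi)z\Pi$ has rank at most one and norm at most one. Theorem \ref{lower} shows that no bound of this kind survives at low temperature.

\section{The New Bound for Arbitrary Weights}\label{new}

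Let $X$ and $Y$ be sets of $N$ points of $\C$, let $p_X,p_Y$ be the monic polynomials vanishing on them, and put $R=p_X/p_Y$. The zeros of $R$ are the points $x\in X\setminus Y$, its poles are the points $y\in Y\setminus X$, and all are simple. For a real function $\phi$ on the sphere put
\begin{equation}\label{theta}
\Theta(x,y)=\frac{|\operatorname{Res}_x(1/R)|\,|\operatorname{Res}_yR|}{|x-y|^2}\,e^{\phi(y)-\phi(x)} .
\end{equation}

\begin{lemma}\label{det}
Let $\phi$ be smooth, with $|\nabla\phi|\le H$ and $|\Delta\phi|\le H$, where $H\ge1$. Suppose that $\Theta(x,y)\le K$ for all zeros $x$ and poles $y$, where $K\ge1$. Put $M=10NH\sqrt K$. Then
\[
\sum_{X}\phi-\sum_{Y}\phi\le\frac{D(\phi)+\|\Delta\phi\|\log M}{2\pi}+1 .
\]
\end{lemma}

\begin{proof}
We may assume that $X\neq Y$. The map $\zeta_y(z)=(z-y)/(1+\bar yz)$ is a rotation of the sphere taking $y$ to $0$. The residue of $R$ in this coordinate is $b_y=\operatorname{Res}_yR/(1+|y|^2)$. Define $a_x$ in the same way for $1/R$. Since $|x-y|^2\le(1+|x|^2)(1+|y|^2)$, we have $|a_x|e^{-\phi(x)}\,|b_y|e^{\phi(y)}\le K$. After multiplying $R$ by a positive constant,
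\begin{equation}\label{res}
|b_y|e^{\phi(y)}\le\sqrt K,\qquad |a_x|e^{-\phi(x)}\le\sqrt K\qquad\text{for all }x,y .
\end{equation}

We now cut off the poles. Put $\delta=1/H$, and let $\kappa(\zeta)=1/\zeta-\bar\zeta/\delta^2$ for $|\zeta|<\delta$ and $\kappa(\zeta)=0$ otherwise. The function
\[
\tilde R=R-\sum_yb_y\,\kappa\circ\zeta_y
\]
is Lipschitz on the sphere. On the cap $|\zeta_y|<\delta$ we have $|\phi-\phi(y)|\le1$. Also $|\kappa|\le1/|\zeta|$, and $\bar\partial\kappa=-\delta^{-2}$ for $0<|\zeta|<\delta$. The $L^2$ norm of a one-form is conformally invariant, so \eqref{res} gives
\begin{equation}\label{two}
\int e^\phi|R-\tilde R|\,dA\le2\pi e\,N\sqrt K\,\delta,\qquad
\|e^\phi\,\bar\partial\tilde R\|_{L^2}\le e\sqrt{\pi K}\,N/\delta .
\end{equation}

Let $w=\log^+(e^\phi|\tilde R|/M)$. This function is Lipschitz, and $\tilde R$ does not vanish on its support. There write $\tilde R=e^{u+i\theta}$ locally. In Cartesian coordinates,
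\[
\nabla u=(\partial_2\theta,-\partial_1\theta)+B,\qquad|B|=2|\bar\partial\tilde R/\tilde R| .
\]
On $\{w>0\}$ we have $1/|\tilde R|\le e^\phi/M$, so by \eqref{two} the $L^2$ norm of $B$ on this set is at most $2e\sqrt\pi/10<1$. The form $d\theta$ is single-valued and closed near the support of $w$. Hence $\int dw\wedge d\theta=0$, that is, $\int\nabla w\cdot\nabla u=\int\nabla w\cdot B$. Since $\nabla\phi=\nabla w-\nabla u$ on $\{w>0\}$,
\[
\int w\,\Delta\phi=-\int\nabla w\cdot\nabla\phi=-\int|\nabla w|^2+\int\nabla w\cdot B\le\tfrac14 .
\]

Put $v=\log|R|+\phi$. As $\log^+$ is $1$-Lipschitz, $|w-(v-\log M)^+|\le e^\phi|R-\tilde R|/M$. The first bound in \eqref{two} and $|\Delta\phi|\le H$ then give
\[
\int(v-\log M)^+\Delta\phi\le\tfrac14+\tfrac{2\pi e}{10}<2 .
\]
The same argument for the pair $(1/R,-\phi)$ gives $-\int(-v-\log M)^+\Delta\phi<2$. The function $v-(v-\log M)^++(-v-\log M)^+$ is bounded by $\log M$ in absolute value. Therefore $\int v\,\Delta\phi\le4+\|\Delta\phi\|\log M$. Finally
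\[
2\pi\Big(\sum_X\phi-\sum_Y\phi\Big)=\int\log|R|\,\Delta\phi=\int v\,\Delta\phi+D(\phi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Here $C$ denotes constants depending only on $f$. Let $\alpha$ be a H\"older exponent of $f$. Let $F$ be the convolution of $f$ with a smooth, positive, rotation invariant kernel of mass one and width $N^{-1/\alpha}$. Then
\[
|S_F-S_f|\le C,\quad D(F)\le D(f),\quad\|\Delta F\|\le\|\Delta f\|,\quad|\nabla F|+|\Delta F|\le CN^{2/\alpha}.
\]
Put $\Lambda(t)=\log\E e^{tS_F}$. It suffices to prove that
\begin{equation}\label{slope}
\Lambda'(t)-\Lambda'(0)\le\Sigma_ft+C(1+1/\beta)\log N\qquad(t\ge0).
\end{equation}
Indeed, we may then integrate, apply the result to $-f$ as well, and replace $S_F$ by $S_f$ at a cost $C|t|$. The tail bound follows from Markov's inequality, and the variance bound by integrating the tail.

Write $t=\beta\tau$ and $\phi=\tau F$. Let $X=(x_i)$ have the law \eqref{law} tilted by $e^{tS_F}$, and let $Y=(y_j)$ be an independent sample of \eqref{law}. The pair has a density with respect to $\omega^{\otimes2N}$, and this measure is invariant under the exchange of $x_i$ and $y_j$. So the ratio of the density after the exchange to the density before it has expectation at most $1$. If $x=x_i\notin Y$ and $y=y_j\notin X$, this ratio is
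\[
\left|\frac{p_X(y)}{(y-x)p_X'(x)}\cdot\frac{p_Y(x)}{(x-y)p_Y'(y)}\right|^\beta e^{\beta(\phi(y)-\phi(x))}=\Theta(x,y)^\beta .
\]
Thus $K=\max(1,\max\Theta)$ satisfies $\E K^\beta\le1+N^2$. By Jensen's inequality, $\E\log K\le\beta^{-1}\log(1+N^2)$.

Suppose that $\tau\ge1$. Apply Lemma \ref{det} with $H=C\tau N^{2/\alpha}$, divide by $\tau$ and take expectations:
\[
\Lambda'(t)-\Lambda'(0)\le\frac{\tau D(f)}{2\pi}+C\log\tau+C(1+1/\beta)\log N .
\]
The first term is $\Sigma_ft$. This proves \eqref{slope} for $1\le\tau\le\max(1,\tau_*)$, where $\tau_*=2\pi N\osc f/D(f)$. For $\tau\ge\tau_*$ it follows from the trivial bound $\Lambda'(t)-\Lambda'(0)\le N\osc f$. For $\tau<1$ it follows from the case $\tau=1$, because $\Lambda'$ is increasing and $\beta\Sigma_f=D(f)/2\pi\le C$.
\end{proof}

\section{A Model with Particle--Hole Symmetry}\label{sym}

We turn to Theorem \ref{lower}. From now on $c$ and $C$ denote absolute positive constants unless we say otherwise.

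Take $2N$ distinct sites $z_i$, and give $z_i$ the mass $\prod_{j\ne i}|z_i-z_j|^{-\beta/2}$. Put $\sigma_i=1$ if the site is occupied and $\sigma_i=-1$ if it is empty. The occupation number is $(1+\sigma_i)/2$, and the masses cancel the terms linear in $\sigma$. So \eqref{law} becomes
\begin{equation}\label{spin}
\PP(\sigma)\propto\mathbf 1_{\{\sum\sigma_i=0\}}\exp\Big(\frac\beta8\sum_{i\ne j}\sigma_i\sigma_j\log|z_i-z_j|\Big).
\end{equation}
This law is invariant under $\sigma\to-\sigma$, and it does not change if a similarity is applied to the sites. Moreover $S_f-\E S_f=\frac12\sum\sigma_if(z_i)$.

\medskip\noindent\textbf{(1) Splitting the interaction.}
Fix a smooth radial probability density $\rho$ supported in $|z|\le\frac12$. Put $\psi=\rho*\rho$ and $G=-\log|\cdot|*\psi$. By Newton's theorem,
\[
-\log|z|=g(|z|)+G(z),\qquad g(r)=\int\log^+(|y|/r)\,\psi(y)\,d^2y .
\]
The function $g$ vanishes for $r\ge1$, and $-rg'(r)$ decreases from $1$ to $0$. Hence
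\begin{equation}\label{gprop}
g''(r)\ge-g'(r)/r\ge0,\qquad -g'(r)\ge\frac1{2r}\quad\text{for }r\le c .
\end{equation}
The function $G$ is smooth, and $|\nabla^kG(z)|\le C(1+|z|)^{-k}$ for $k=1,2$. The quadratic form
\[
\mathcal E(\sigma)=\sum_{i,j}\sigma_i\sigma_jG(z_i-z_j)
\]
is nonnegative on real vectors with $\sum\sigma_i=0$, since it is the logarithmic energy of the neutral density $\sum\sigma_i\rho(\cdot-z_i)$.

\medskip\noindent\textbf{(2) The sites.}
Let $L\ge10$, $m$ and $q\le L$ be positive integers. Take the boundary of the square $[0,L+4]^2$, round its corners by quarter circles of radius $2$, and delete the lower left quarter circle. Parametrize the resulting arc counterclockwise by arc length, as $\gamma:[0,T]\to\C$ with $T=4L+3\pi$. It has four straight sides of length $L$, of which the bottom one comes first.

On each side let $x$ be the coordinate measured from its midpoint. Define $p:[0,T]\to[\frac14,\frac34]$ by
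\[
p=\begin{cases}\frac58+\frac18\cos x&\text{on the bottom side},\\[2pt]
\frac38+\frac18\cos x&\text{on the other three sides},\\[2pt]
\frac38&\text{on the corners}.\end{cases}
\]
The cosine will lock neighbouring arcs together. The excess on the bottom side gives each arc a dipole moment.

Cut $[0,T]$ into $4L$ equal \emph{blocks}, of length between $1$ and $2$. Cut each block into $m^3$ equal cells, of length $\eta$. In the cell $[a,a+\eta)$ mark the two points $a$ and $a+p(a)\eta$. This gives $n=8Lm^3$ points $s_1<\dots<s_n$.

The sites of the model are the points $\gamma_v(s_i)$, where $\gamma_v=\gamma+(L+5)v$ and $v$ runs over a $q\times q$ square of Gaussian integers. Thus $2N=q^2n$. Distinct arcs are at distance at least $1$, so they do not interact through $g$. Consequently
\begin{equation}\label{factor}
\PP(\sigma)\propto\mathbf 1_{\{\sum\sigma_i=0\}}\,e^{-\beta\mathcal E(\sigma)/8}\prod_v\PP_0(\sigma^v).
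\end{equation}
Here $\sigma^v$ is the configuration on $\gamma_v$, and $\PP_0$ is the law on $\{\pm1\}^n$ proportional to $\exp(-\frac\beta8\sum_{i\ne j}\sigma_i\sigma_jg_{ij})$, with $g_{ij}=g(|\gamma(s_i)-\gamma(s_j)|)$. The law $\PP_0$ carries no neutrality constraint.

\medskip\noindent\textbf{(3) Heights.}
On one arc put $h_0=0$ and $h_i=\sigma_1+\dots+\sigma_i$, and let $h(s)=\sum_{s_i\le s}\sigma_i$. For $F\in C^1[0,T]$,
\begin{equation}\label{parts}
\sum_i\sigma_iF(s_i)=h_nF(T)-\int_0^Th(s)F'(s)\,ds .
\end{equation}
We use the norm $\|h\|=|h_n|+\frac1T\int_0^T|h|$.

\begin{lemma}\label{ferro}
The law $\PP_0$ is proportional to $\exp(-\frac\beta8\sum c_{ij}(h_i-h_j)^2)$, where the sum is over $0\le i$ and $i+2\le j\le n$, and all $c_{ij}\ge0$. If $m\ge C$, then
\begin{align*}
c_{ij}&\ge c/(j-i)^2&&\text{for }1\le i,\ j\le n-1,\ 2\le j-i\le4m,\\
c_{0j},\ c_{n-j,n}&\ge c/j&&\text{for }2\le j\le m^2 .
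\end{align*}
\end{lemma}

\begin{proof}
Set $g_{ij}=0$ if $i=j$ or if an index is $0$ or $n+1$. Summation by parts gives
\[
\sum_{i,j}\sigma_i\sigma_jg_{ij}=\sum_{0\le i<j\le n}c_{ij}(h_i-h_j)^2,\qquad
c_{ij}=g_{i+1,j}+g_{i,j+1}-g_{ij}-g_{i+1,j+1}.
\]
The terms with $j=i+1$ are constant and may be dropped.

For $1\le i$ and $i+2\le j\le n-1$, the number $c_{ij}$ is the integral over $[s_i,s_{i+1}]\times[s_j,s_{j+1}]$ of
\[
-\partial_s\partial_t\,g(|\gamma(s)-\gamma(t)|)=g''(r)\cos\alpha\cos\alpha'+\frac{g'(r)}r\sin\alpha\sin\alpha' .
\]
Here $r$ is the length of the chord, and $\alpha,\alpha'$ are the signed angles from the chord to the two tangents. Only $r<1$ matters. Then $|s-t|<2$, and the arc between the two points is convex and turns by less than one radian. So $\sin\alpha\sin\alpha'\le0$ and $\cos\alpha\cos\alpha'\ge\frac12$. By \eqref{gprop} the integrand is nonnegative, and it is at least $1/(4r^2)$ for $r\le c$. All spacings $s_{i+1}-s_i$ lie between $\eta/4$ and $\eta$, and $\eta\le2m^{-3}$. This gives the first bound.

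Next, $c_{0j}=g_{1j}-g_{1,j+1}$ and $c_{in}=g_{i+1,n}-g_{in}$. Near each end the arc is straight, and the rest of it is at distance more than $1$ from that end. So these numbers are nonnegative, and \eqref{gprop} gives the second bound.
\end{proof}

Let $h^0$ be the height of the alternating configuration, equal to $1$ at odd indices and $0$ at even ones. Fix $\epsilon\in(0,\frac14)$. Call an arc \emph{good with sign} $\tau\in\{\pm1\}$ if
\[
h_n=0\qquad\text{and}\qquad\int_J|h-\tau h^0|\le\epsilon\quad\text{for every block }J .
\]
Otherwise call it \emph{bad}. The sign of a good arc is unique. A good arc satisfies $\int_J|h|\le|J|$ on each block, so $\|h\|\le1$. On the cell $[a,a+\eta)$ the mean of $h^0$ is $p(a)$. Hence, if $\eta\le\epsilon$, a good arc with sign $\tau$ satisfies
\begin{equation}\label{weak}
\Big|\int_J(h-\tau p)F\Big|\le C\epsilon\,\big(\sup_J|F|+\operatorname{Lip}_JF\big)
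\end{equation}
for every block $J$ and every Lipschitz function $F$.

\section{Rigidity of a Single Arc}\label{rigid}

\begin{proposition}\label{one}
For each $\epsilon\in(0,\frac14)$ there are $\beta_0$ and $m_0$ such that, for $\beta\ge\beta_0$, $m\ge m_0$ and $10\le L\le m^{1/8}$,
\[
\PP_0(\mathrm{bad})\le m^{-1/2},\qquad
\E_0\big[m^{(1+\|h\|)/200}\,\mathbf 1_{\mathrm{bad}}\big]\le m^{-1/4}.
\]
\end{proposition}

We need a quantitative form of the theorem of Newman and Schulman \cite{NS86}. Its proof follows the renormalization with overlapping intervals of \cite{DGT24}.

\begin{lemma}\label{perc}
For each $\delta\in(0,\frac1{10}]$ there is $b$ with the following property. Join the pairs $i,j\in\Z$ independently, with probability $1-e^{-b/|i-j|^2}$. Call an interval of $r$ integers \emph{full} if the edges inside it connect at least $(1-\delta)r$ of its points. Then such an interval is full with probability at least $1-r^{-10}$.
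\end{lemma}

\begin{proof}
We prove the statement with $\delta$ replaced by $\delta_r=\delta(1-r^{-1/10})$, by induction on $r$. For $r\le r_0(\delta)$ it holds once $b$ is large, using nearest neighbour edges alone.

Let $r>r_0$ and $l=2\lceil r^{2/3}\rceil$. Cover the interval, except for fewer than $l$ points, by at most $r^{1/3}$ windows of length $l$, each overlapping the next by half. A window \emph{fails} if the edges inside it do not connect $(1-\delta_l)l$ points. The probability that two disjoint windows fail is at most $r^{2/3}l^{-20}\le\frac12r^{-10}$. If this does not happen, at most two windows fail, and they are consecutive. The others form one or two runs. Within a run the large clusters of consecutive windows intersect, so they merge into one cluster.

If there are two runs and one is shorter than $r^{5/6}$, discard it. If both are longer, let $d$ be a power of $2$ between $8l$ and $r^{5/6}/2$. Each of the two clusters has at least $d/2$ points at distance between $d$ and $2d$ from the gap between the runs. The sum of $|i-j|^{-2}$ over the pairs so obtained is at least $c$ for each $d$, and so at least $c\log r$ in total. These edges are longer than $l$, hence independent of the windows. One of them is present, except with probability $r^{-cb}\le\frac12r^{-10}$.

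In every case we obtain a cluster that misses at most $\delta_lr+Cr^{5/6}$ points. For $r>r_0$ this is at most $\delta_rr$, because $\delta_r-\delta_l\ge c\delta r^{-1/15}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{one}]
Let $\delta\le\frac1{10}$ be a small multiple of $\epsilon$. Throughout, $\beta$ and $m$ are large in terms of $\delta$.

\medskip\noindent\textbf{(1) Reflection about a level.}
We use a standard device for height models; compare \cite{Sh05}. Fix $k\in\Z$ and condition on all the numbers $a_i=|h_i-k|$. By Lemma \ref{ferro}, the signs of $h_i-k$, at the indices where $a_i\ne0$, form a ferromagnetic Ising model. Its couplings are $J_{ij}=\frac\beta4c_{ij}a_ia_j$, with $J_{i,i+1}=\infty$. If $k\ne0$, the sign at $0$ is fixed.

In the random cluster representation of an Ising ferromagnet the spins are constant on clusters, and the bonds dominate independent percolation with probabilities $\tanh J_{ij}\ge1-e^{-J_{ij}}$ \cite{ACCN88,G06}. Since $h_i\equiv i\pmod 2$, we have $a_i\ge1$ on the set $E_k=\{i:i\not\equiv k\pmod2\}$. We may therefore couple $h$ to an independent percolation on $E_k$, with edge probabilities $1-e^{-\beta c_{ij}/4}$, so that two things hold. The percolation is independent of $(a_i)$, and $h-k$ has constant sign on each of its clusters.

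\medskip\noindent\textbf{(2) The large cluster.}
Number the elements of $E_k\setminus\{0,n\}$ consecutively. By Lemma \ref{ferro}, our percolation contains that of Lemma \ref{perc}, restricted to edges of length at most $2m$. Outside an event of probability $m^{-6}$, all intervals of $2m+1$ elements are full, because $n\le m^4$. Their large clusters then merge into one cluster $\mathcal C$.

If $k$ is odd, then $0$ and $n$ belong to $E_k$, and their edges are independent of $\mathcal C$. We have $\sum_{j\in\mathcal C}c_{0j}\ge c\log m$, and likewise at $n$. So both $0$ and $n$ are joined to $\mathcal C$, outside a further event of probability $2m^{-c\beta}\le m^{-6}$.

Call $i$ \emph{inner} if it is the centre of an interval of $2m+1$ elements. The other indices lie within $O(m)$ of the ends. For inner $i$, let $A_i$ be the event that the edges of Lemma \ref{perc} inside this interval connect $i$ to more than $m/2$ points. When the interval is full, $A_i$ puts $i$ in its large cluster. The probability of $A_i$ does not depend on $i$, and $A_i$ holds at a fraction at least $1-\delta$ of the points of any full interval of $m$ elements. Hence $\PP(A_i)\ge1-2\delta$. The events $A_i$ are independent at distances greater than $2m$.

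Let $U$ be the set of indices in a given block with $a_i=1$. It is a subset of $E_k$, it has at most $m^3$ elements, and it is independent of the percolation. By Chebyshev's inequality, with probability $1-O(1/m)$,
\begin{equation}\label{cheb}
|U\setminus\mathcal C|\le2\delta|U|+2m^{5/2}.
\end{equation}

\medskip\noindent\textbf{(3) Counting the levels.}
Let $k\ge1$ be odd. Since $h_0<k$, an index $i$ with $h_i=k+1$ is not connected to $0$. For even inner $i$ this gives $\PP_0(h_i=k+1)\le3\delta\,\PP_0(a_i=1)$, and so
\[
\PP_0(h_i=k+1)\le\tfrac12\PP_0(h_i=k-1).
\]
The same holds for $-h$. So, except with probability smaller than any power of $1/m$, we have $|h_i|\le m^{1/8}$ at all even inner indices. As $h$ has unit steps, the remaining even indices then contribute $O(m^2)$ to $\sum|h_i|$.

Apply step (2) to all $4L$ blocks, for $k=0$ and for all odd $k$ with $|k|\le m^{1/8}$. Each $k$ uses its own coupling, but the conclusions drawn below concern $h$ alone. The total exceptional probability is $O(m^{-3/4})$.

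The levels $k=\pm1$ give $h_n=0$. Let $t_j$ be the number of indices in a given block with $h_i=j$. For odd $k\ge1$, \eqref{cheb} gives $t_{k+1}\le2\delta(t_{k+1}+t_{k-1})+2m^{5/2}$, and similarly for negative $k$. Iterating,
\[
t_{\pm2j}\le(3\delta)^jm^3+5m^{5/2}\qquad(2j\le m^{1/8}).
\]
So the sum of $|h_i|$ over the even indices of the block is at most $C\delta m^3$.

For $k=0$, let $\tau$ be the sign of $h$ on $\mathcal C$. It is the same for all blocks, and \eqref{cheb} gives $t_{-\tau}\le3\delta m^3$. At an odd index, $|h_i-\tau|\le2|h_{i+1}|+2\cdot\mathbf 1_{\{h_i=-\tau\}}$. Since $\eta\le2m^{-3}$, we obtain $\int_J|h-\tau h^0|\le C\delta\le\epsilon$ in every block. This proves that $\PP_0(\mathrm{bad})\le m^{-1/2}$.

\medskip\noindent\textbf{(4) The tail.}
We imitate Borell's lemma for log-concave measures, using the following theorem of Halikias, Klartag and Slomka \cite{HKS21}. Let $\lambda\in[0,1]$, and let $F_1,\dots,F_4:\Z^n\to[0,\infty)$ satisfy
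\[
F_1(x)F_2(y)\le F_3(x')F_4(y'),\qquad x'=\lfloor\lambda x+(1-\lambda)y\rfloor,\quad y'=\lceil(1-\lambda)x+\lambda y\rceil,
\]
for all $x,y$, with coordinatewise rounding. Then $\sum F_1\sum F_2\le\sum F_3\sum F_4$.

In the variables $x_i=(h_i+i)/2$, with $x_0=0$, the function $-\log\PP_0$ is a sum of convex functions of the differences $x_j-x_i$. These functions take the value $+\infty$ where the step constraint is violated. We have $x'=y+\lfloor\lambda(x-y)\rfloor$, and $d\mapsto\lfloor\lambda d\rfloor$ is nondecreasing and $1$-Lipschitz on $\Z$. So $x'_j-x'_i$ lies between $y_j-y_i$ and $x_j-x_i$. As $x'+y'=x+y$, convexity gives $\PP_0(x)\PP_0(y)\le\PP_0(x')\PP_0(y')$.

Rounding changes the norm of a height by at most $4$. Let $j\ge12$ and $\lambda=7/j$. Suppose that the heights of $x$ and $y$ have norms at least $j$ and at most $1$ respectively. Then the heights of $x'$ and $y'$ have norms at least $2$ and at least $j-12$. Therefore
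\[
\PP_0(\|h\|\ge j)\,\PP_0(\|h\|\le1)\le\PP_0(\|h\|\ge2)\,\PP_0(\|h\|\ge j-12).
\]
By step (3), $\PP_0(\|h\|\ge12k)\le(2m^{-1/2})^k$. The expectation in the proposition is thus at most
\[
m^{-1/2+13/200}+\sum_{k\ge1}(2m^{-1/2})^km^{(13+12k)/200}\le m^{-1/4}.\qedhere
\]
\end{proof}

\section{Symmetry Breaking}\label{break}

We now prove Theorem \ref{lower}. The parameters are chosen in the following order. First $\epsilon$ is a small absolute constant, determined in steps (2) and (3) below, and it fixes $\beta_0$ through Proposition \ref{one}. Next, with large absolute constants $A\in\mathbb N$ and $C_0$,
\begin{equation}\label{par}
L=Aq,\qquad m=\lceil e^{200C_0\beta L}\rceil .
\end{equation}
Finally $q\to\infty$ at fixed $\beta\ge\beta_0$. Note that $\log N\le C\beta q$.

\medskip\noindent\textbf{(1) All arcs are good.}
Let $\sigma'$ be a configuration in which all arcs are good, and put $\Phi(z)=\sum\sigma_i'G(z-z_i)$. By \eqref{parts},
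\[
|\Phi(z)|\le C\sum_J\frac1{1+\dist(z,J)}\le C(\log L+q)\le CL,
\]
\[
|\nabla\Phi(z)|\le C\sum_J\frac1{(1+\dist(z,J))^2}\le C\Big(1+\frac{\log q}L\Big)\le C .
\]
Here $J$ runs over the blocks of all the arcs, regarded as subsets of $\C$. Using \eqref{parts} again, any configuration on one arc, good or bad, satisfies $|\sum\sigma_i\Phi(z_i)|\le CL\|h\|$.

Let $\sigma$ be a neutral configuration whose set of bad arcs is $\mathcal B$. Let $\sigma'$ be obtained by putting arbitrary good configurations on these arcs. Then $\sigma-\sigma'$ is neutral, so $\mathcal E(\sigma-\sigma')\ge0$. Hence
\[
\mathcal E(\sigma)\ge\mathcal E(\sigma')+2\sum_i(\sigma_i-\sigma_i')\Phi(z_i)\ge\mathcal E(\sigma')-8C_0L\sum_{v\in\mathcal B}(1+\|h^v\|),
\]
which defines $C_0$. Insert this in \eqref{factor}. Average the new configurations with respect to $\PP_0(\cdot\mid\mathrm{good})$, and sum over $\sigma$. By \eqref{par} and Proposition \ref{one},
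\[
\PP(\text{the set of bad arcs is }\mathcal B)\le(2m^{-1/4})^{|\mathcal B|}\,\PP(\text{all arcs are good}).
\]
Summing over $\mathcal B$ gives $\PP(\text{all arcs are good})\ge(1+2m^{-1/4})^{-q^2}\to1$.

\medskip\noindent\textbf{(2) All signs agree.}
Let $v\ne v'$ be good arcs, with signs $\tau_v$ and $\tau_{v'}$. By \eqref{parts} their interaction is
\begin{align*}
W_{vv'}&=-\sum_{i\in v,\,j\in v'}\sigma_i\sigma_j\log|z_i-z_j|=\iint h^v(s)h^{v'}(t)\,\mathcal K(s,t)\,ds\,dt,\\
\mathcal K(s,t)&=-\re\frac{\dot\gamma_v(s)\,\dot\gamma_{v'}(t)}{(\gamma_v(s)-\gamma_{v'}(t))^2}.
\end{align*}
On a pair of blocks $J,J'$, both $|\mathcal K|$ and its Lipschitz constant are at most $C\dist(J,J')^{-2}$. The sum of $\dist(J,J')^{-2}$ over all pairs is $O(L)$ for nearest neighbours, $O(\log L)$ for diagonal neighbours, and $O(|v-v'|^{-2})$ otherwise. The same bounds therefore hold for $|W_{vv'}|$.

For nearest neighbours we need the leading term. By \eqref{weak}, replacing the heights by $\tau_vp$ and $\tau_{v'}p$ changes $W_{vv'}$ by $O(\epsilon L)$. Keeping only the two facing sides changes it by $O(\log L)$. These sides are at distance $1$ and are traversed in opposite directions, so on them $\mathcal K=\re(x-x'+i)^{-2}$. Now
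\[
\int_\R\re\frac1{(x+i)^2}\,\cos\xi x\,dx=-\pi|\xi|e^{-|\xi|}.
\]
Integrating in $x'$ over $\R$ therefore annihilates the constant part of $p$ and turns $\frac18\cos x'$ into $-\frac\pi{8e}\cos x$. Restricting to $|x'|\le L/2$ makes an error $O(1/(1+L/2-|x|))$. Hence $J_{vv'}=-\tau_v\tau_{v'}W_{vv'}$ satisfies
\[
J_{vv'}=\frac{\pi L}{128e}+O(\epsilon L+\log L)\ge\frac L{200}
\]
for nearest neighbours, when $\epsilon$ is small and $L$ is large.

Condition on all arcs being good, and on the configuration of each arc up to its sign. Reversing one arc preserves neutrality, the energy of that arc, and all the $J_{vv'}$. By \eqref{spin}, the signs then have a law proportional to
\[
\exp\Big(\frac\beta4\sum_{\{v,v'\}}J_{vv'}\tau_v\tau_{v'}\Big).
\]
Suppose that the signs disagree across exactly $k$ nearest neighbour edges. Join each pair of arcs by a lattice path with a horizontal and then a vertical leg. A disagreeing pair has a disagreeing edge on its path. Among pairs with a given displacement $u$, each edge lies on at most $2|u|$ paths. Therefore
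\[
\sum_{\tau_v\ne\tau_{v'}}J_{vv'}\ge k\Big(\frac L{200}-C\log L-C\sum_{0<|u|\le2q}\frac1{|u|}\Big)\ge\frac{kL}{400},
\]
provided that $A$ is large. There are at most $2(2q^2)^k$ such sign configurations. So the probability that the signs are not all equal is at most $\sum_{k\ge1}(2q^2e^{-\beta L/800})^k$, which tends to $0$.

\medskip\noindent\textbf{(3) The linear statistic.}
Choose a point $z_0$ of the given disc with $\nabla f(z_0)\ne0$. After a rotation, $\nabla f(z_0)=(a,0)$ with $a>0$. Choose $r$ so small that the disc $|z-z_0|\le r$ lies in the given one and $|\nabla f-\nabla f(z_0)|\le\epsilon a$ on it. Move the sites into this disc by $z\mapsto z_0+\lambda z$, where $\lambda=r/(2q(L+5))$.

By \eqref{parts} and \eqref{weak}, a good arc with sign $\tau$ contributes
\[
-\tau\lambda a\Big(\int_0^Tp\,\re\dot\gamma\,ds+O(\epsilon L)\Big)=-\tau\lambda a\Big(\frac L4+O(1+\epsilon L)\Big)
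\]
to $\sum\sigma_if(z_i)$. By steps (1) and (2), with probability tending to $1$ all $q^2$ arcs are good and have the same sign. Then, for small $\epsilon$,
\[
|S_f-\E S_f|\ge\frac{q^2\lambda aL}{16}\ge c\,arq\ge\frac{c'ar}\beta\log N .
\]
By the symmetry $\sigma\to-\sigma$, each sign of the deviation has probability tending to $\frac12$.

\medskip\noindent\textbf{(4) All large $N$.}
This proves the theorem along an increasing sequence $N_q$ with $\log N_{q+1}\le C\beta q$. For $N_q<N<N_{q+1}$, add $N-N_q$ new sites $w_j$ in the disc, and divide the mass of each old site $z_i$ by $\prod_j|z_i-w_j|^\beta$. Let the masses of the new sites tend to infinity. In the limit they are all occupied, and the other $N_q$ eigenvalues have their previous law. So the required inequalities hold once these masses are large enough. \qed

\section{Conclusion}\label{conc}

The Dyson--Mehta formula bounds the tails of a smooth linear statistic for every weight and every $\beta$, after a shift of order $\log N$. For weights on an interval the same is true of the one-cut formula. In the plane at low temperature the shift is necessary. The gas can polarize spontaneously, and its two phases then differ by a macroscopic distribution of charge of order $\log N$.

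The weights of Theorem \ref{lower} depend on $N$ and use both dimensions. We do not claim that the logarithm is needed on the line, or for weights $e^{-NV}$ with one fixed smooth $V$. We have not estimated $\beta_0$, and we have not determined the set of temperatures at which the planar variance stays bounded for all weights.

\end{document}
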